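# Minimum Cost Consensus with Strategic Decision-Makers: Convexity and the Exact Worst-Case Price of OWA Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Minimum Cost Consensus (MCC) models in which decision-makers may misreport their opinions. Each decision-maker has an arbitrary single-peaked preference over her own adjusted opinion, the unit costs are known, and there are no payments. The *strategic price* of a model is the best factor over the minimum cost that a deterministic procedure can guarantee, in the worst case over the unit costs, either by being strategy-proof or in all its pure Nash equilibria. We prove that this price is 1 if and only if the compact feasible region is convex. For piecewise linear models, it is finite if and only if the region satisfies a sign condition that we call ordinal convexity. We then compute it exactly for the MCC model with an Ordered Weighted Averaging (OWA) operator, for every weighting vector and every threshold $0<\varepsilon\le 1/2$. If both extreme weights are below $1/2$, the price is the largest non-extreme weight divided by the smallest weight. Whenever the OWA price is finite, it is attained by a group strategy-proof, polynomial-time algorithm built on mutual consensus. Finally, when both extreme weights vanish, we determine the price for each individual cost vector.

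## 1. Introduction

In Group Decision Making (GDM), several decision-makers (DMs) must settle on a common evaluation. A Consensus Reaching Process (CRP) asks them to modify their opinions until the remaining disagreement is tolerable. Minimum Cost Consensus (MCC) models compute the cheapest modifications that achieve this (Ben-Arieh and Easton, 2007; Zhang et al., 2011), and their optimal value is used as a benchmark for other CRPs (Labella et al., 2020).

When opinions are aggregated by an Ordered Weighted Averaging (OWA) operator, the resulting OWA-MCC model can be solved by binary linear programming (Zhang et al., 2013). García-Zamora et al. (2025) showed by example that its feasible region may be non-convex. They also introduced mutual consensus, enclosed the OWA region between two convex mutual consensus regions, and derived a fast heuristic called ApOWAMCC. In these works non-convexity is a computational obstacle, and the true opinions are part of the input. However, a moderator learns the opinions from the same DMs who will be asked to concede. Manipulation is a recognized problem in GDM (Yager, 2001; Dong et al., 2021), so it is natural to ask whether the minimum cost can be reached at all.

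We answer this question for DMs with single-peaked preferences over their own adjusted opinions, known unit costs and no payments. The minimum cost can be reached for all cost vectors exactly when the feasible region is convex (Theorem 1). For piecewise linear regions, it can be reached up to a factor independent of the costs exactly when the region is ordinally convex (Theorem 2). Both lower bounds hold regardless of computing power. They apply to strategy-proof rules and also to the worst Nash equilibrium of any deterministic protocol.

Our main result gives the exact factor for OWA-MCC with any weights $\omega$ and any threshold $0<\varepsilon\le1/2$ (Theorem 3). When $\omega_1,\omega_n<1/2$, its worst-case value over the costs is
$$\frac{\max\{\omega_2,\dots,\omega_{n-1}\}}{\min\{\omega_1,\dots,\omega_n\}}.$$
When the factor is finite, it is attained by a one-parameter search that starts from a mutual consensus solution. It is infinite for operators that discard both extreme opinions. For these operators we find the exact factor for every fixed cost vector (Theorem 4).

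The closest earlier results concern convex sets. Moulin (2017) constructed efficient, fair and group strategy-proof rules for single-peaked agents on any closed convex set of allocations, extending the uniform rule of Sprumont (1991). Dekel et al. (2010) proved that least absolute deviation regression over a convex class is group strategy-proof, and Chen et al. (2018) treated weighted versions with single-peaked preferences. The sufficiency of convexity in Theorem 1 is essentially this regression result. Our contribution is its converse and the results for non-convex regions. The two ways of measuring performance come from Procaccia and Tennenholtz (2013) and Koutsoupias and Papadimitriou (1999).

Section 2 fixes the notation, and Section 3 defines the strategic price. Section 4 relates it to the geometry of the feasible region. Section 5 states the formula for OWA-MCC and proves the lower bound, and Section 6 gives the matching algorithm. Section 7 treats fixed costs. Sections 8 and 9 contain examples and conclusions.

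## 2. Preliminaries

This section recalls the consensus models that we use. Let $N=\{1,\dots,n\}$ be the set of DMs. For $x\in\mathbb R^n$, we write $x_{(1)}\ge\dots\ge x_{(n)}$ for its ordered components and $S_k(x)=x_{(1)}+\dots+x_{(k)}$. The vector $(t,x_{-i})$ is $x$ with $x_i$ replaced by $t$. The symbols $\wedge,\vee$ denote the componentwise minimum and maximum, $\mathbf 1=(1,\dots,1)$, and $t_+=\max\{t,0\}$.

**Definition 1 (MCC model).** A *consensus region* is a compact set $\mathcal R\subseteq[0,1]^n$ that contains $t\mathbf 1$ for all $t\in[0,1]$. It is *piecewise linear* if it is a finite union of convex polytopes. Given opinions $o\in[0,1]^n$ and costs $c\in(0,\infty)^n$, the MCC model is
$$\operatorname{opt}(o)=\min_{x\in\mathcal R}\xi_c^o(x),\qquad \xi_c^o(x)=\sum_{i=1}^n c_i|x_i-o_i|.$$

**Definition 2 (OWA operator; Yager, 1988).** For $\omega\in[0,1]^n$ with $\sum_k\omega_k=1$, the OWA operator is $\Psi_\omega(x)=\sum_k\omega_kx_{(k)}$.

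Throughout, $0<\varepsilon\le 1/2$. Put
$$A(x)=x_{(1)}-\Psi_\omega(x)=\sum_{k=2}^n\omega_k(x_{(1)}-x_{(k)}),\qquad B(x)=\Psi_\omega(x)-x_{(n)}.$$
The feasible region of OWA-MCC is
$$\mathcal R_\varepsilon^{\Psi_\omega}=\{x\in[0,1]^n: A(x)\le\varepsilon,\ B(x)\le\varepsilon\}.$$

The mutual consensus measure of García-Zamora et al. (2025) is $\kappa(x)=x_{(1)}-x_{(n)}$. Their Minimum Cost with Mutual Consensus (MCMC) model has the convex region $\mathcal R_\delta=\{x\in[0,1]^n:\kappa(x)\le\delta\}$. Since $A+B=\kappa$, we have their inclusion $\mathcal R_\varepsilon^{\Psi_\omega}\subseteq\mathcal R_{2\varepsilon}$. These regions are piecewise linear, and so is the region of their general model G-OWA-MCC.

The reflection $x\mapsto\mathbf 1-x$ preserves costs. It exchanges $A$ and $B$ when $\omega$ is replaced by $\bar\omega=(\omega_n,\dots,\omega_1)$.

## 3. The strategic price of Minimum Cost Consensus models

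This section introduces the strategic model and two tools, one for upper bounds and one for lower bounds.

DM $i$ evaluates an outcome $x$ by a private *loss* $d_i(x_i)$. This may be any continuous function that is strictly decreasing on $[0,o_i]$ and strictly increasing on $[o_i,1]$. We call $o_i$ its *peak*. The moderator knows $\mathcal R$ and $c$, but not $o$.

**Definition 3.** A *rule* is a map $M:[0,1]^n\to\mathcal R$. It is *strategy-proof* if
$$d_i(M_i(o))\le d_i(M_i(t,o_{-i}))$$
for all $o,i,t$ and all losses $d_i$ with peak $o_i$. It is *group strategy-proof* if no coalition can misreport so that one member gains and no member loses. It has *guarantee* $\alpha$ if $\xi_c^o(M(o))\le\alpha\operatorname{opt}(o)$ for all $o$.

A moderator might instead accept strategic behavior and rely on its equilibria.

**Definition 4.** A *protocol* consists of a message set for each DM and a map from message profiles to $\mathcal R$. It has *guarantee* $\alpha$ if, for all losses, it has a pure Nash equilibrium and every pure equilibrium outcome $x$ satisfies $\xi_c^o(x)\le\alpha\operatorname{opt}(o)$, where $o$ is the vector of true peaks.

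A message may be a complete plan of behavior in a CRP with many rounds.

**Definition 5 (Strategic price).** Let $\Pi(\mathcal R,c)$ be the infimum of the guarantees $\alpha\ge1$ of all strategy-proof rules and all protocols, with $\inf\emptyset=\infty$. The *strategic price* of $\mathcal R$ is $\Pi(\mathcal R)=\sup_c\Pi(\mathcal R,c)$.

Say that $o'$ *agrees with $o$ at $x$* if, for each $i$, either $o_i'=x_i$ or $(o_i'-x_i)(o_i-x_i)>0$. A rule is *rigid* if $M(o')=M(o)$ whenever $o'$ agrees with $o$ at $M(o)$. This is a form of the uncompromisingness of Border and Jordan (1983) and of the monotonicity of Maskin (1999). The protocol below adapts Maskin's construction.

**Proposition 1.** *A rigid rule is group strategy-proof. If $n\ge3$, there is a protocol with the same guarantee.*

*Proof.* Suppose that a coalition $S$ changes the reports from $o$ to $o'$, that the outcome changes from $x$ to $x'$, and that no member loses. For $i\in S$, either $x_i'=x_i$ or $(x_i'-x_i)(o_i-x_i)>0$. Let $o''$ equal $x'$ on $S$ and $o$ elsewhere. Then $o''$ agrees with $o$ at $x$ and with $o'$ at $x'$. Hence $x=M(o'')=x'$.

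For the protocol, each DM $i$ sends a profile, a value $t_i\in[0,1]$ and a nonnegative integer.

- Suppose that at least $n-1$ DMs send the same profile $o$ and the integer $0$. We say that they *conform*. Put $x=M(o)$ and $T_i=\{t\ne x_i:(t-x_i)(o_i-x_i)\le0\}$. The outcome is $t_i\mathbf 1$ if DM $i$ does not conform and $t_i\in T_i$. Otherwise it is $x$.
- In all other cases the outcome is $t_j\mathbf 1$, where $j$ is the first DM with the largest integer.

Conforming to the true profile is an equilibrium. Now consider any equilibrium, and let $o'$ be the true peaks.

If all DMs conform, then $o_i'\notin T_i$ for every $i$. Thus $o'$ agrees with $o$ at $x$, and $x=M(o')$.

If only DM $i$ does not conform, each other DM can impose her peak with a large integer, and so must already receive it. If $o_i'\in T_i$, the same holds for $i$, and the cost is zero. Otherwise $i$ strictly prefers $x_i$ to every value in $T_i$, so the outcome is $x$. Again $o'$ agrees with $o$ at $x$, and $x=M(o')$.

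In the remaining case every DM can impose her peak, so the cost is zero. ∎

All our upper bounds come from rigid rules. Our theorems therefore remain true if the price is defined with strategy-proof rules only, with group strategy-proof rules only, or, for $n\ge3$, with protocols only.

For the lower bounds, call $x\in\mathcal R$ *$\alpha$-optimal for $o$* if $\xi_c^o(x)\le\alpha\operatorname{opt}(o)$.

**Lemma 1.** *Suppose that $\Pi(\mathcal R,c)\le\alpha<\infty$, or that $c\in[0,\infty)^n$ is a limit of cost vectors with this property. Then every $o$ has an $\alpha$-optimal point $x$ such that, whenever $0\le t\le o_i<x_i$, the profile $(t,o_{-i})$ has an $\alpha$-optimal point $y$ with $y_i=x_i$. The reflected statement, for $x_i<o_i\le t\le1$, also holds, with a possibly different $x$.*

*Proof.* Take cost vectors $c^m\to c$ and, for each, a strategy-proof rule or a protocol with guarantee $\alpha+1/m$. Give every DM $j$ the loss
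$$d_j(s)=(s-o_j)_++\tfrac1m(o_j-s)_+.$$
Let $x^m$ be the truthful outcome or an equilibrium outcome. Along a subsequence, $x^m$ converges to a point $x$ that is $\alpha$-optimal for $o$.

Suppose $t\le o_i<x_i$. For large $m$ we have $x_i^m>o_i+1/m$, so DM $i$ strictly prefers every lower value to $x_i^m$. Hence $x_i^m$ is the lowest value that she can obtain against the messages of the others. If her peak is changed to $t$, it is her unique best obtainable value. A strategy-proof rule must then give her $x_i^m$ again, and in a protocol the same messages remain an equilibrium. In both cases we obtain $y^m\in\mathcal R$ with $y_i^m=x_i^m$ that is $(\alpha+1/m)$-optimal for $(t,o_{-i})$ under $c^m$. Take a limit point. ∎

In other words, a DM who is asked to concede must be brought to the same position when her opinion is more extreme.

## 4. Relationship between the strategic price and the geometry of the feasible region

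This section identifies the regions of price one and the piecewise linear regions of finite price.

For a nonempty compact convex set $\mathcal C$, let $M_{\mathcal C}(o)$ be the minimizer of $\xi_c^o$ on $\mathcal C$ that is closest to $\frac12\mathbf 1$ in the Euclidean norm. It is the unique lexicographic minimizer of $(\xi_c^o(x),\|x-\frac12\mathbf 1\|_2^2)$. By convexity, a local lexicographic minimizer is global.

If $o'$ agrees with $o$ at $x$, a comparison in each coordinate gives
$$\xi_c^{o'}(y)-\xi_c^{o'}(x)\ \ge\ \xi_c^{o}(y)-\xi_c^{o}(x)\qquad\text{for all $y$ near $x$.}\tag{1}$$
Thus $x=M_{\mathcal C}(o)$ remains a local lexicographic minimizer for $o'$. This shows that $M_{\mathcal C}$ is rigid.

**Theorem 1.** *A consensus region satisfies $\Pi(\mathcal R)=1$ if and only if it is convex.*

*Proof.* If $\mathcal R$ is convex, use $M_{\mathcal R}$. Conversely, assume $\Pi(\mathcal R)=1$.

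*Step 1.* Fix $i$, and fix any opinions and positive costs for the other DMs. We claim that
$$h(t)=\min\Big\{\sum_{j\ne i}c_j|x_j-o_j|:\ x\in\mathcal R,\ x_i=t\Big\}$$
is convex on $[0,1]$. This function is bounded and lower semicontinuous. If it exceeds its convex envelope somewhere, then a supporting line touches it at two points $t_1<t_2$ and lies strictly below it between them. After reflecting the whole instance if necessary, the line has slope $-q\le0$. Let $f\ge0$ be $h$ minus this line.

Give DM $i$ an opinion $s\in(\frac{t_1+t_2}2,t_2)$ and a cost $\gamma>q$. For $t\le s$,
$$\big[h(t)+\gamma(s-t)\big]-\big[h(t_2)+\gamma(t_2-s)\big]=f(t)+2q(s-t)+(\gamma-q)(2s-t_2-t).$$
This is positive for $t<2s-t_2$. On $[2s-t_2,s]\subset(t_1,t_2)$ the function $f$ has a positive minimum, so the expression is also positive there when $\gamma$ is close to $q$. Thus every optimal solution has $x_i>s$.

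By Lemma 1 with $\alpha=1$, one such value $x_i$ remains optimal when the opinion of $i$ is $0$. It therefore minimizes $f(t)+(\gamma-q)t$. But $t_1$ gives a smaller value, which is a contradiction.

*Step 2.* Let $o\in[0,1]^n\setminus\mathcal R$. We show by induction on $r$ that there are nonzero $q_1,\dots,q_r$ with
$$\min_{x\in\mathcal R}\Big[\sum_{j\le r}q_j(x_j-o_j)+\sum_{j>r}|x_j-o_j|\Big]>0.$$
This is clear for $r=0$. Assume it for $r<n$, and put $i=r+1$.

On $[0,1]$, the term $q_j(x_j-o_j)$ differs by a constant from $|q_j|\,|x_j-0|$ or from $|q_j|\,|x_j-1|$. By Step 1, the minimum $h(t)$ of the sum of all terms except the $i$th, subject to $x_i=t$, is convex and lower semicontinuous. The minimax theorem gives
$$0<\min_t\big[h(t)+|t-o_i|\big]=\max_{|q|\le1}\min_t\big[h(t)+q(t-o_i)\big].$$
This provides $q_i$, which can be made nonzero by a small perturbation.

For $r=n$, a hyperplane strictly separates $o$ from $\mathcal R$. Hence $\mathcal R$ equals its convex hull. ∎

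This is a strategic analogue of the Bunt–Motzkin theorem, which characterizes closed convex sets by the uniqueness of Euclidean nearest points. For a finite price, a weaker property is enough.

**Definition 6.** A region $\mathcal R$ is *ordinally convex* if, for all $x,y\in\mathcal R$, every neighborhood of $x$ contains a point $z\in\mathcal R$ with $\operatorname{sgn}(z_i-x_i)=\operatorname{sgn}(y_i-x_i)$ for all $i$.

Thus, if one consensus is obtained from another by raising some opinions, lowering others and keeping the rest, arbitrarily small changes with the same pattern can also preserve consensus.

For $J\subseteq N$, let $\pi_J$ be the projection $x\mapsto x_J$. For $i\notin J$ and $w\in\pi_J\mathcal R$, put $I_i(w)=\{x_i:x\in\mathcal R,\ x_J=w\}$.

**Theorem 2.** *For a piecewise linear consensus region, the following are equivalent:*

*(i) $\Pi(\mathcal R)<\infty$.*

*(ii) $\mathcal R$ is ordinally convex.*

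*(iii) For all $J$ and $i\notin J$, the sets $I_i(w)$ are intervals whose endpoints are Lipschitz functions of $w\in\pi_J\mathcal R$.*

*Proof.* Write $\mathcal R$ as a finite union of polytopes $Q$. Each $I_i(w)$ is then a finite union of closed intervals. Hoffman's (1952) error bound for linear systems gives a constant $H$ with the following property:

(H) If $x\in Q$ and $w\in\pi_JQ$, some $x'\in Q$ satisfies $x'_J=w$ and $\|x'-x\|_1\le H\|w-x_J\|_1$.

When proving (iii) we consider right endpoints only, since left endpoints are symmetric.

*(i) ⇒ (iii).* Let $\alpha=\Pi(\mathcal R)$ and $\gamma>\alpha H$. Use cost $\gamma$ on $J$, cost $1$ for $i$, and cost $0$ elsewhere. Let $s$ be the right endpoint of a component of $I_i(w)$, and let $y\in\mathcal R$ have $y_i>s$.

For $0<e<y_i-s$, take a profile with $o_J=w$ and $o_i=s+e$. Its optimal cost is at most $e$. The reflected Lemma 1 gives a point $x^e$ with
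$$\gamma\|x^e_J-w\|_1+|x_i^e-s-e|\le\alpha e.$$
Along a sequence $e\to0$ these points lie in one polytope $Q$, so $w\in\pi_JQ$. By (H), some $s_e\in I_i(w)$ satisfies $|s_e-x_i^e|<e$. Since $s_e\to s$, eventually $s_e\le s$, and so $x_i^e<o_i$.

We may therefore apply the lemma with $t=y_i$. It gives
$$y_i-x_i^e\le\alpha\operatorname{opt}(y_i,o_{-i})\le\alpha\gamma\|y_J-w\|_1.$$
In the limit, $y_i-s\le\alpha\gamma\|y_J-w\|_1$. The case $y_J=w$ shows that $I_i(w)$ has only one component. The general case is the Lipschitz bound.

*(iii) ⇒ (i).* Given an order of the DMs, say $1,\dots,n$, the *serial rule* successively takes $x_r$ to be the point of $I_r(x_1,\dots,x_{r-1})$ nearest to $o_r$. This rule is rigid and continuous, and it fixes every point of $\mathcal R$. If $L$ is a Lipschitz constant in (iii), then for every $y\in\mathcal R$,
$$|x_r-o_r|\le|y_r-o_r|+L\sum_{j<r}|x_j-y_j|.$$
By induction, $|x_r-o_r|\le L'\sum_{j\le r}|y_j-o_j|$, where $L'$ depends only on $n$ and $L$. Ordering the DMs by decreasing cost gives the guarantee $nL'$ for every $c$.

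*(ii) ⇒ (iii).* If $I_i(w)$ had a gap, ordinal convexity at a point corresponding to its lower end would give a feasible value inside the gap. So $I_i(w)$ is an interval.

Choose $x\in\mathcal R$ with $x_J=w$, and let $y$ maximize $y_i-(H+1)\|y_J-w\|_1$ on $\mathcal R$. Suppose $y_J\ne w$. Ordinal convexity for the pair $(y,x)$ gives $z\in\mathcal R$ such that $z_J\ne y_J$ lies componentwise between $y_J$ and $w$. We may take $z$ so close to $y$ that both lie in one polytope $Q$. By (H), some $z'\in Q$ has $z'_J=z_J$ and $z_i'\ge y_i-H\|z_J-y_J\|_1$. This contradicts the maximality of $y$.

Hence $y_J=w$, and every $v\in\mathcal R$ satisfies $v_i\le\max I_i(w)+(H+1)\|v_J-w\|_1$.

*(iii) ⇒ (ii).* We prove the following by induction on $|K|$. If $x,y\in\mathcal R$ coincide on $J$ and differ at every index of $K$, then there are points $z\in\mathcal R$ arbitrarily near $x$ with $z_J=x_J$ and with the signs required by Definition 6 on $K$. The case $K=\emptyset$ is trivial.

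Apply a serial rule that starts with $J$ to the segment from $y$ to $x$. This gives a path in $\mathcal R$ from $y$ to $x$ that is constant on $J$. Let $v$ be its first point at which $K_0=\{k\in K:v_k=x_k\}$ is nonempty. The induction hypothesis for $x$ and $v$ gives a point $z'\in\mathcal R$ near $x$ that equals $x$ on $J\cup K_0$ and has the required signs on $K\setminus K_0$.

Take a point $v'$ on the path just before $v$. Replace the coordinates of $z'$ in $J\cup K_0$ by those of $v'$, and apply a serial rule that starts with $J\cup K_0$. The result equals $v'$ on $J\cup K_0$. By continuity, it is as close to $z'$ as we wish. It therefore has the required signs on all of $K$. ∎

## 5. The strategic price of OWA-MCC

The previous section gives qualitative criteria. We now obtain the exact value for OWA-MCC. Define
$$\rho^+(\omega)=\begin{cases}\inf\{r\ge1:\ \omega_j\le r\,\omega_k\text{ for all }2\le j<k\le n\}&\text{if }\omega_1<1/2,\\ 1&\text{if }\omega_1\ge1/2,\end{cases}$$
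and put $\rho(\omega)=\max\{\rho^+(\omega),\rho^+(\bar\omega)\}\in[1,\infty]$.

**Theorem 3.** *For every weighting vector $\omega$ and every $0<\varepsilon\le1/2$,*
$$\Pi(\mathcal R_\varepsilon^{\Psi_\omega})=\rho(\omega).$$
*In particular, if $\omega_1,\omega_n<1/2$, the price is $\max_{1<j<n}\omega_j/\min_k\omega_k$. If $\rho(\omega)<\infty$, then for every cost vector there is a group strategy-proof rule with guarantee $\rho(\omega)$, computable in polynomial time for rational data.*

The upper bound is Proposition 2 in the next section.

*Proof of the lower bound.* Suppose that $\alpha=\Pi(\mathcal R_\varepsilon^{\Psi_\omega})$ is finite. By reflection, it suffices to show that $\alpha\ge\rho^+(\omega)$. So let $\omega_1<1/2$ and $2\le j<k\le n$, with $\omega_k<\omega_j$. Put $r=\omega_k/\omega_j$. We must show that $\alpha r\ge1$.

Let $\ell=\varepsilon/(1-\omega_1)<1$ and $a\in(0,1-\ell)$. The profile $(a+\ell,a,\dots,a)$ has $A=\varepsilon$ and $B<\varepsilon$. The profiles constructed below are within $O(\theta)$ of it. For small $\theta>0$ they therefore lie in the cube and satisfy $B<\varepsilon$.

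Define $\hat o$ by
$$\hat o_l=a+\theta\ \ (2\le l<j),\qquad \hat o_l=a\ \ (j\le l\le k),\qquad \hat o_l=a-\theta\ \ (l>k),$$
and choose $\hat o_1=a+\ell+O(\theta)$ so that $A(\hat o)=\varepsilon+\omega_j\theta^3$. Give DMs $j$ and $k$ cost $1$, and give every other DM cost $1/(\omega_j\theta)$.

Let $o(s,t)$ be $\hat o$ with DM $j$ at $a+s$ and DM $k$ at $a+t$. For $s,e\in[0,\theta]$,
$$A(o(s,-e))=A(o(-e,s))=\varepsilon+\omega_j(\theta^3-s+re).$$
Both profiles are feasible when $s=\theta^3+re$, which is at most $\theta$ for small $\theta$. Consequently,
$$\operatorname{opt}(o(0,-\theta^2))\le\theta^2(r+\theta),\qquad \operatorname{opt}(o(-\theta,-\theta^2))\le\theta(r+\theta+\theta^2).$$

Let $x$ be the point that Lemma 1 provides for $o(0,-\theta^2)$. There are three cases.

- If $x_j>a$, then $o(-\theta,-\theta^2)$ has an $\alpha$-optimal point of cost at least $\theta$.
- If $x_k>a$, then $x$ has cost at least $\theta^2$.
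- Suppose $x_j,x_k\le a$. The function $x_1-\Psi_\omega(x)$ is nonincreasing in $x_j$ and $x_k$, and is $1$-Lipschitz in each coordinate. Hence
$$\varepsilon\ge x_1-\Psi_\omega(x)\ge\varepsilon+\omega_j\theta^3-\sum_{l\ne j,k}|x_l-\hat o_l|.$$
Again $x$ has cost at least $\theta^2$.

In each case $1\le\alpha(r+\theta+\theta^2)$. Letting $\theta\to0$ completes the proof. ∎

Together with Theorem 1, the formula also determines when the non-convexity observed by García-Zamora et al. (2025) occurs.

**Corollary 1.** *For $0<\varepsilon\le1/2$, the region $\mathcal R_\varepsilon^{\Psi_\omega}$ is convex if and only if both of the following hold:*

1. *$\omega_1\ge1/2$ or $\omega_2\le\dots\le\omega_n$.*
2. *$\omega_n\ge1/2$ or $\omega_1\ge\dots\ge\omega_{n-1}$.*

## 6. An MCMC-based algorithm that attains the strategic price

This section proves the upper bound in Theorem 3. Assume that $\rho=\rho(\omega)$ is finite. We start from the MCMC solution
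$$x^+=M_{\mathcal R_{2\varepsilon}}(o).$$
Since $A+B\le2\varepsilon$ on $\mathcal R_{2\varepsilon}$, this point violates at most one of the two OWA constraints. Moreover, any point of $\mathcal R_{2\varepsilon}$ that satisfies one of them with equality also satisfies the other. It is therefore enough to repair a single constraint.

By reflection, we consider only $A$. Since $A\le(1-\omega_1)\kappa$, this constraint can be violated only if $\omega_1<1/2$, which we now assume. Define
$$p_k=\min_{l\ge k}\omega_l\quad(2\le k\le n),\qquad P(x)=\sum_{k=2}^np_k(x_{(1)}-x_{(k)}).$$
Then $p_k\le\omega_k\le\rho p_k$.

The coefficients of $x_{(1)},\dots,x_{(n)}$ in $P$ are nonincreasing. Thus $P$ is a nonnegative combination of $S_1,\dots,S_{n-1}$ plus a linear function. In particular, it is convex. It is also shift-invariant and submodular:
$$P(x\wedge y)+P(x\vee y)\le P(x)+P(y).$$
Indeed, $S_k(x)=\int_0^\infty\min\{k,|\{i:x_i>s\}|\}\,ds$ for $x\ge0$, and $\min\{k,\cdot\}$ is concave.

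Let $u(x)=x_{(1)}\mathbf 1-x$ be the vector of distances to the highest opinion. Sorting preserves componentwise inequalities, so
$$u(z)\le u(x)\quad\Longrightarrow\quad 0\le P(x)-P(z)\le A(x)-A(z)\le\rho\,\big(P(x)-P(z)\big).\tag{2}$$

For $x,y\in\mathcal R_{2\varepsilon}$, define
$$x\sqcap y=\min\{x_{(1)},y_{(1)}\}\mathbf 1-\big(u(x)\wedge u(y)\big),\qquad x\sqcup y=\max\{x_{(1)},y_{(1)}\}\mathbf 1-\big(u(x)\vee u(y)\big).$$

**Lemma 2.** *The points $x\sqcap y$ and $x\sqcup y$ lie componentwise between $x$ and $y$, have sum $x+y$, and belong to $\mathcal R_{2\varepsilon}$. Moreover,*
$$u(x\sqcap y)=u(x)\wedge u(y),\qquad P(x\sqcap y)+P(x\sqcup y)\le P(x)+P(y).$$

*Proof.* The sum is clearly $x+y$. Suppose $x_{(1)}\le y_{(1)}$. If $u_i(x)\le u_i(y)$, then $(x\sqcap y)_i=x_i$. Otherwise $(x\sqcap y)_i=x_{(1)}-u_i(y)\in[x_i,y_i]$. Hence both points lie between $x$ and $y$.

The vectors $u(x)\wedge u(y)$ and $u(x)\vee u(y)$ lie in $[0,2\varepsilon]^n$, and the first has a zero component. This gives membership in $\mathcal R_{2\varepsilon}$ and the formula for $u(x\sqcap y)$. The last inequality follows from shift-invariance and submodularity applied to $-u(x)$ and $-u(y)$. ∎

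For $\tau\ge0$, put
$$\mathcal C_\tau=\{x\in\mathcal R_{2\varepsilon}:P(x)\le\tau\},\qquad x^\tau=M_{\mathcal C_\tau}(o),\qquad\bar\tau=P(x^+).$$
Clearly $x^\tau=x^+$ for $\tau\ge\bar\tau$. The next lemma shows that the possibly non-convex function $A$ is monotone along this family. Its proof is a lattice argument in the spirit of Topkis (1978).

**Lemma 3.** *We have $A(x^0)=0$. For $0\le\sigma<\tau\le\bar\tau$,*
$$\tau-\sigma\le A(x^\tau)-A(x^\sigma)\le\rho(\tau-\sigma).$$

*Proof.* The first claim follows from $A\le\rho P$. Next, $P(x^\tau)=\tau$ for all $\tau\le\bar\tau$. Otherwise $x^\tau$ would be a local lexicographic minimizer on $\mathcal R_{2\varepsilon}$, so it would equal $x^+$ and give $\bar\tau<\tau$.

Put $y=x^\sigma\sqcap x^\tau$, $z=x^\sigma\sqcup x^\tau$ and $\beta=P(y)$. By (2) and Lemma 2, $\beta\le\sigma$ and $P(z)\le\sigma+\tau-\beta$. Let
$$\theta=\frac{\sigma-\beta}{\sigma+\tau-2\beta}\in[0,\tfrac12),\qquad y'=(1-\theta)y+\theta z,\qquad z'=\theta y+(1-\theta)z.$$
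By convexity, $y'\in\mathcal C_\sigma$ and $z'\in\mathcal C_\tau$. These two points lie between $x^\sigma$ and $x^\tau$, and their sum is $x^\sigma+x^\tau$. Every separable convex function $f$ therefore satisfies
$$f(y')+f(z')\le f(x^\sigma)+f(x^\tau).$$
Taking $f=\xi_c^o$ shows that both points minimize the cost on their respective sets. Taking $f=\|\cdot-\frac12\mathbf 1\|_2^2$ then gives $y'=x^\sigma$.

Each $x_i^\sigma$ is an endpoint of an interval that contains $y_i$ and $z_i$. Since $\theta<1$, it follows that $y=x^\sigma$. Hence $u(x^\sigma)\le u(x^\tau)$, and (2) gives the result. ∎

Lemma 3 shows that the following procedure is well defined.

**Algorithm 1.** *A strategy-proof rule for OWA-MCC.*

1. Compute $x^+=M_{\mathcal R_{2\varepsilon}}(o)$.
2. If $A(x^+)\le\varepsilon$ and $B(x^+)\le\varepsilon$, return $x^+$.
3. If $A(x^+)>\varepsilon$, find the unique $\tau^*\in(0,\bar\tau)$ with $A(x^{\tau^*})=\varepsilon$, and return $x^{\tau^*}$.
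4. If $B(x^+)>\varepsilon$, run the algorithm on $\mathbf 1-o$ with weights $\bar\omega$, and reflect its output.

**Proposition 2.** *If $\rho(\omega)<\infty$, Algorithm 1 is a rigid rule with guarantee $\rho(\omega)$ for every cost vector. It runs in polynomial time for rational data.*

*Proof.* We have already seen that the output is feasible. If the algorithm stops in Step 2, the output is optimal, and it is unchanged for every $o'$ that agrees with $o$ at $x^+$. By reflection, it remains to consider an output $x=x^{\tau^*}$ of Step 3.

*Rigidity.* Let $o'$ agree with $o$ at $x$. Then $M_{\mathcal C_{\tau^*}}(o')=x$, so $x$ belongs to the family of points associated with $o'$. By Lemma 3, it is the only point of this family with $A=\varepsilon$. The MCMC solution for $o'$ either equals $x$ or has $A>\varepsilon$. In both cases the algorithm returns $x$.

*Guarantee.* Let $y\in\mathcal R_\varepsilon^{\Psi_\omega}$ and $z=x\sqcap y$. Since $A(y)\le\varepsilon=A(x)$, inequality (2) gives
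$$P(y)-P(z)\le A(y)-A(z)\le A(x)-A(z)\le\rho\,\big(P(x)-P(z)\big).$$
By convexity, the point $(1-\frac1\rho)z+\frac1\rho y$ belongs to $\mathcal C_{\tau^*}$. Since $z$ lies between $x$ and $y$, we also have $\xi_c^o(z)\le\xi_c^o(x)+\xi_c^o(y)$. The optimality of $x$ on $\mathcal C_{\tau^*}$ yields
$$\xi_c^o(x)\le\Big(1-\frac1\rho\Big)\big(\xi_c^o(x)+\xi_c^o(y)\big)+\frac1\rho\,\xi_c^o(y),$$
that is, $\xi_c^o(x)\le\rho\,\xi_c^o(y)$.

*Running time.* We have $S_k(x)=\min_s\{ks+\sum_i(x_i-s)_+\}$ (Ogryczak and Tamir, 2003). For rational $\tau$, the point $x^\tau$ is therefore obtained from one linear program and one convex quadratic program of polynomial size. Both can be solved exactly in polynomial time (Kozlov et al., 1980).

It remains to bound the encoding length of $\tau^*$. Describe $\mathcal C_\tau$ by the linear inequalities of $\mathcal R_{2\varepsilon}$ and one inequality for $P$ per permutation. Consider the affine subspace defined by the inequalities that are tight at $x^\tau$ and the equations $x_i=o_i$ that hold there. Near $x^\tau$, this subspace is feasible and the cost is affine on it, hence constant by optimality. Thus $x^\tau$ is the orthogonal projection of $\frac12\mathbf 1$ onto the subspace.

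At most $n$ of these equations suffice to define the subspace. So each value $A(x^\tau)$ is given by one of finitely many affine functions of $\tau$, all with coefficients of polynomial length. One of them agrees with $A(x^\tau)$ at infinitely many points tending to $\tau^*$. By Lemma 3, it is nonconstant and takes the value $\varepsilon$ at $\tau^*$. Hence $\tau^*$ is a rational number of polynomial length. Bisection followed by continued-fraction rounding recovers it in polynomial time. ∎

This completes the proof of Theorem 3.

## 7. Fixed costs and trimmed OWA operators

For $n\ge3$, the median and the trimmed means have $\omega_1=\omega_n=0$, so their worst-case price is infinite. This section determines their price for each fixed cost vector.

Put $W_k=\omega_1+\dots+\omega_k$ and $c_{\min}=\min_ic_i$. Define
$$\Lambda^+(\omega,c)=\max\Big(\{1\}\cup\Big\{\frac{S_k(c)\,\omega_j}{c_{\min}(1-W_k)}:\ 1\le k<j\le n,\ W_k<\tfrac12\Big\}\Big),$$
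and let $\Lambda(\omega,c)=\max\{\Lambda^+(\omega,c),\Lambda^+(\bar\omega,c)\}$.

For $g\in[0,1]$, let $o^g$ be obtained by moving each opinion to the nearest point of $[g-\varepsilon,g+\varepsilon]$. Put
$$G_o(g)=\Psi_\omega(o^g-g\mathbf 1),\qquad\varphi_o(g)=\xi_c^o(o^g)=\sum_ic_i(|o_i-g|-\varepsilon)_+.$$
The function $G_o$ is continuous and nonincreasing, and $G_o(0)\ge0\ge G_o(1)$. Its zeros form a nonempty compact interval $Z(o)$, and $o^g$ is feasible for every $g\in Z(o)$.

**Definition 7 (Feedback rule).** The feedback rule returns $o^g$, where $g$ is the smallest minimizer of the convex function $\varphi_o$ on $Z(o)$.

The rule moves only the DMs who are too far from the final collective opinion, and only as far as necessary. For the arithmetic mean, $g$ is a location estimate of Huber (1964).

**Theorem 4.** *Let $0<\varepsilon\le1/2$. For all $\omega$ and $c$, the feedback rule is rigid and has guarantee $\Lambda(\omega,c)$. If $\omega_1=\omega_n=0$, then for every cost vector*
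$$\Pi(\mathcal R_\varepsilon^{\Psi_\omega},c)=\Lambda(\omega,c).$$

*Proof.* Let $x=o^g$ be the output of the rule, and write $\Lambda=\Lambda(\omega,c)$.

*Rigidity.* Let $o'$ agree with $o$ at $x$. Then $(o')^g=x$, so $g\in Z(o')$. For $s$ near $g$, the profile $(o')^s$ lies componentwise between $x$ and $o^s$. Thus $G_{o'}(s)\le G_o(s)\le0$ if $s>g$, and the inequalities are reversed if $s<g$. Every $s\in Z(o')$ near $g$ therefore belongs to $Z(o)$. By (1),
$$\varphi_{o'}(s)-\varphi_{o'}(g)\ge\xi_c^o((o')^s)-\xi_c^o(x)\ge\varphi_o(s)-\varphi_o(g).$$
Hence $g$ is locally the smallest minimizer of $\varphi_{o'}$ on $Z(o')$. By convexity, it is so globally.

*Guarantee.* Let $y$ be feasible and $h=\Psi_\omega(y)$. Then $\xi_c^o(y)\ge\varphi_o(h)$, so we may assume $\varphi_o(h)<\varphi_o(g)$. We treat $h>g$, the other case being symmetric.

The set $T=\{i:o_i>g+\varepsilon\}$ is then nonempty. Let $k=|T|$. For $s$ slightly above $g$, convexity gives $\varphi_o(s)<\varphi_o(g)$, so $s\notin Z(o)$. Therefore
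$$0>G_o(s)\ge\varepsilon W_k-\varepsilon(1-W_k),$$
and $W_k<1/2$.

Put $D=h-g$ and $U=\sum_{i\notin T}c_i(y_i-x_i)_+$. Let $z$ equal $h+\varepsilon$ on $T$ and $x\vee y$ elsewhere. Then $z\ge x\vee y$, and $T$ occupies the first $k$ ranks in both $x$ and $z$. Hence
$$D\le\Psi_\omega(z)-\Psi_\omega(x)\le W_kD+\frac{U}{c_{\min}}\max_{j>k}\omega_j.$$
It follows that $S_k(c)D\le\Lambda U$.

For $i\notin T$, either $x_i=o_i$ or $o_i<x_i=g-\varepsilon<y_i$. In both cases $|y_i-o_i|\ge|x_i-o_i|+(y_i-x_i)_+$, and in particular $U\le\xi_c^o(y)$. For $i\in T$ we have $|y_i-o_i|\ge|x_i-o_i|-D$. Summing with weights $c_i$ gives
$$\xi_c^o(x)\le\xi_c^o(y)+S_k(c)D-U\le\xi_c^o(y)+(\Lambda-1)U\le\Lambda\,\xi_c^o(y).$$

*Lower bound.* Assume $\omega_1=\omega_n=0$, and let $\alpha=\Pi(\mathcal R_\varepsilon^{\Psi_\omega},c)$, which is finite by the previous part. By reflection, it suffices to show that $\alpha\ge\Lambda^+(\omega,c)$. Fix $k<j$ with $W_k<1/2$ and $\omega_j>0$. Relabel the DMs so that $1,\dots,k$ have the largest costs and $c_j=c_{\min}$.

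Let $\ell=\varepsilon/(1-W_k)<1$ and $a\in(0,1-\ell)$. The profile $\hat o$ with the first $k$ opinions at $a+\ell$ and the others at $a$ has $A=\varepsilon$ and $B<\varepsilon$. Since $\omega_n=0$, there is a fixed $E>0$ such that $(a-E,\hat o_{-i})$ is feasible for every $i>k$.

For small $\theta>0$, define
$$o_i=b\ \ (i\le k),\qquad o_i=a+\theta\ \ (k<i<j),\qquad o_i=a\ \ (i\ge j),$$
where $b=a+\ell+O(\theta)$ is chosen so that $A(o)=\varepsilon+\omega_j\theta$. Raising DM $j$ by $\theta$ restores consensus, so $\operatorname{opt}(o)\le c_{\min}\theta$.

Now let $x$ be the point that Lemma 1 provides for $o$. If $x_i>o_i$ for some $i>k$, then
$$c_iE\le\alpha\operatorname{opt}(a-E,o_{-i})=O(\theta),$$
which is impossible for small $\theta$. Hence $x$ is bounded above by the profile obtained from $o$ by replacing $b$ with $x_{(1)}$. Moreover, $x_{(1)}>a+\theta$, because $x$ has cost $O(\theta)$. The monotonicity of $\Psi_\omega$ gives
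$$\varepsilon\ge A(x)\ge\varepsilon+\omega_j\theta-(1-W_k)(b-x_{(1)}).$$
Each of the first $k$ DMs is therefore lowered by at least $\omega_j\theta/(1-W_k)$. Thus $S_k(c)\,\omega_j\theta/(1-W_k)\le\alpha c_{\min}\theta$, as required. ∎

For arbitrary weights, $\Lambda(\omega,c)\le 2n(\max_j\omega_j)(\max_ic_i)/c_{\min}$. In large groups with comparable costs and weights of order at most $1/n$, the feedback rule therefore stays within a constant factor of the minimum cost.

## 8. Examples

This section illustrates the manipulation of exact solutions and evaluates the two formulas.

**Example 1.** Let $\omega=(\frac14,\frac12,\frac14)$, $\varepsilon=0.3$, $c=(3,1,1)$ and $o=(0.7,0.2,0.19)$. The exact OWA-MCC solution is $(0.7,0.355,0.19)$, with cost $0.155$. If the second DM reports $0.18$, it becomes $(0.7,0.18,0.36)$, and her concession falls from $0.155$ to $0.02$.

Algorithm 1 returns $(0.7,0.3,0.3)$ for both reports, with true cost $0.21$. Here $\rho(\omega)=2$, and no strategy-proof rule has a smaller guarantee for all costs.

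**Example 2.** Take the arithmetic mean with $n=3$, $\varepsilon=0.3$, $o=(0.6,0.2,0.04)$ and $c=(1,\theta,1)$. Raising the second opinion by $0.06$ gives a consensus of cost $0.06\,\theta$.

ApOWAMCC always returns an MCMC solution, which is obtained by clipping $o$ to an interval (García-Zamora et al., 2025, proof of Proposition 2). Any feasible clipping moves the two extreme opinions by at least $0.03$ in total. The ratio of ApOWAMCC is therefore unbounded as $\theta\to0$. Algorithm 1 is exact here, because $\rho(\omega)=1$.

Table 1 lists further values given by Theorems 3 and 4.

**Table 1.** Exact strategic prices for $0<\varepsilon\le1/2$.

| Operator | Costs | Price |
|---|---|---|
| Arithmetic mean | any | $1$ |
| $\omega=(\lambda,0,\dots,0,1-\lambda)$ | any | $1$ |
| $\omega_k=2k/(n(n+1))$, $n\ge3$ | worst case | $n-1$ |
| Median, $n\ge3$ | worst case | $\infty$ |
| Median, $n\ge3$ odd | equal | $(n-1)/2$ |
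| Mean without the $t$ highest and $t$ lowest opinions, $n$ odd, $1\le t<n/2$ | equal | $(n-1)/(n+1-2t)$ |

## 9. Conclusions

This study has shown that non-convexity limits what a consensus procedure can achieve when opinions are private, however much computation is available. The minimum cost is attainable for all cost vectors exactly on convex regions. Among piecewise linear regions, a factor independent of the costs is attainable exactly on the ordinally convex ones.

For OWA-MCC with $0<\varepsilon\le1/2$, the best worst-case factor is $\rho(\omega)$. When it is finite, mutual consensus leads to a polynomial-time rule that attains it. When both extreme weights vanish, the feedback rule has the best possible guarantee for each cost vector.

The lower bounds concern deterministic procedures without payments, and they use asymmetric single-peaked losses. We do not claim them for the narrower class of losses $|x_i-o_i|$. It remains open to find the exact price for fixed costs and arbitrary OWA weights, the exact price of G-OWA-MCC, and the corresponding results for preference relations.

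## References

Ben-Arieh, D., Easton, T., 2007. Multi-criteria group consensus under linear cost opinion elasticity. *Decision Support Systems* 43, 713–721.

Border, K.C., Jordan, J.S., 1983. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies* 50, 153–170.

Chen, Y., Podimata, C., Procaccia, A.D., Shah, N., 2018. Strategyproof linear regression in high dimensions. *Proceedings of ACM EC 2018*, 9–26.

Dekel, O., Fischer, F., Procaccia, A.D., 2010. Incentive compatible regression learning. *Journal of Computer and System Sciences* 76, 759–777.

Dong, Y., Zha, Q., Zhang, H., Herrera, F., 2021. Consensus reaching and strategic manipulation in group decision making with trust relationships. *IEEE Transactions on Systems, Man, and Cybernetics: Systems* 51, 6304–6318.

García-Zamora, D., Dutta, B., Martínez, L., 2025. Mutual consensus and its application in minimum cost consensus models. arXiv:2511.01614.

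Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

Huber, P.J., 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Koutsoupias, E., Papadimitriou, C., 1999. Worst-case equilibria. *Proceedings of STACS 1999*, 404–413.

Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G., 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 223–228.

Labella, Á., Liu, H., Rodríguez, R.M., Martínez, L., 2020. A cost consensus metric for consensus reaching processes based on a comprehensive minimum cost model. *European Journal of Operational Research* 281, 316–331.

Maskin, E., 1999. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 23–38.

Moulin, H., 2017. One-dimensional mechanism design. *Theoretical Economics* 12, 587–619.

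Ogryczak, W., Tamir, A., 2003. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters* 85, 117–122.

Procaccia, A.D., Tennenholtz, M., 2013. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1, Article 18.

Sprumont, Y., 1991. The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica* 59, 509–519.

Topkis, D.M., 1978. Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Yager, R.R., 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics* 18, 183–190.

Yager, R.R., 2001. Penalizing strategic preference manipulation in multi-agent decision making. *IEEE Transactions on Fuzzy Systems* 9, 393–403.

Zhang, B., Dong, Y., Xu, Y., 2013. Maximum expert consensus models with linear cost function and aggregation operators. *Computers & Industrial Engineering* 66, 147–157.

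Zhang, G., Dong, Y., Xu, Y., Li, H., 2011. Minimum-cost consensus models under aggregation operators. *IEEE Transactions on Systems, Man, and Cybernetics, Part A* 41, 1253–1261.
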